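\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\declaretheorem[numberwithin=section]{theorem}
\declaretheorem[sibling=theorem]{lemma}
\declaretheorem[sibling=theorem]{corollary}
\declaretheorem[sibling=theorem]{definition}
\declaretheorem[sibling=theorem]{fact}

\title{Graph Coloring, Cliques, and Exact Semidefinite Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the ranks of optimal solutions to the strict vector chromatic number semidefinite program. Mirka, Smedira, and Williamson \cite{MSW} proved that a $(k-1)$-tree on $n$ vertices has an optimal dual solution of rank $n-k+1$, which forces the primal optimum to be a coloring. We find all optimal dual solutions for a much larger class. It contains the $(k-1)$-trees and, when $k=4$, all planar graphs, all $K_5$-minor-free graphs, and all locally planar graphs on any surface. If a graph in the class has $\kappa\ge1$ cliques of size $k$, then the optimal dual solutions form a simplex with one vertex for each such clique. The largest dual rank is exactly $\kappa$, and the largest primal rank is exactly $n-\kappa$. The main step is to show that planar graphs with no $K_4$ have strict vector chromatic number at most an absolute constant smaller than $4$. The proofs do not use the four-color theorem.

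We then show that the existence of a dual solution of rank $n-k+1$ is unaffected by collapsing a subgraph that has one. This gives such solutions for new families, including all uniquely $k$-colorable graphs of minimum degree greater than $\frac{k-2}{k-1}n$.
\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a finite simple graph with $n$ vertices. A \emph{$k$-coloring} gives each vertex one of $k$ colors so that adjacent vertices differ, and $\chi(G)$ is the least $k$ for which this is possible. The graph is \emph{uniquely $k$-colorable} if $\chi(G)=k$ and all $k$-colorings induce the same partition of $V$. A \emph{$k$-clique} is a set of $k$ pairwise adjacent vertices. The simplest uniquely $k$-colorable graphs are the \emph{$(k-1)$-trees}, which grow from $K_k$ by repeatedly joining a new vertex to a $(k-1)$-clique.

Karger, Motwani, and Sudan \cite{KMS} relaxed graph coloring to the semidefinite program (SDP) on the left below; its dual is on the right. We say that a matrix $S$ is \emph{supported on $G$} if it is symmetric and $S_{ij}=0$ for all distinct nonadjacent $i,j$.
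\[
\begin{array}{lll@{\qquad\qquad}ll}
\text{minimize}&\alpha&&\text{maximize}&-\tr S\\
\text{subject to}&X_{ij}=\alpha,&\forall ij\in E,&\text{subject to}&\sum_{i\ne j}S_{ij}\ge1,\\
(P)&X_{ii}=1,&\forall i\in V,&(D)&S\text{ supported on }G,\\
&X\succeq0,&&&S\succeq0.
\end{array}
\]
For the optimal $\alpha$, the number $1-1/\alpha$ is the \emph{strict vector chromatic number}. It equals the Lov\'asz number $\vartheta(\bar G)$ of the complement \cite{KMS,Lovasz}. A $k$-coloring places the vertices of $G$ at the corners of a regular simplex in $\R^{k-1}$. The resulting Gram matrix has entry $1$ for equal colors and $-1/(k-1)$ for different colors; following \cite{MSW}, we call it the \emph{reference solution}. We say that a graph with $\chi(G)=k$ has \emph{high dual rank} if $(D)$ has a feasible solution of value $-1/(k-1)$ and rank $n-k+1$. The reference solution is then the only optimum of $(P)$, so solving the SDP colors the graph.

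The main theorem of Mirka, Smedira, and Williamson \cite[Theorem 3.3]{MSW} is that $(k-1)$-trees have high dual rank. They also showed that unique colorability is necessary. By Fowler's computer-assisted classification of uniquely $4$-colorable planar graphs \cite{Fowler}, they concluded that a planar graph with a $K_4$ has high dual rank exactly when it is a $3$-tree. For other planar graphs their results give only the upper bound $n-4$ on the dual rank, and they asked what happens in general.

Several other sufficient conditions are known. Fonlupt and Seb\H{o} \cite{FS} proved that the $k$-cliques of a uniquely $k$-colorable perfect graph span a space of dimension $n-k+1$, which immediately gives high dual rank. Pak and Vilenchik \cite{PV} and Godsil et al.\ \cite{GRRSV} treated categorical products, and Coja-Oghlan \cite{CO} used a related SDP to color semirandom graphs. Hou, Soh, and Varvitsiotis \cite{HSV} obtained high dual rank when each vertex misses only a small fraction of each other color class; for classes of equal size the fraction must be below $\min\{1/(4k^2),1/100\}$.

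Our first result is an exact formula for the dual rank. It holds for a class $\G_k$ that is closed under subgraphs and clique-sums and contains all $(k-1)$-trees. For $k\ge4$ the class contains every graph that becomes $K_5$-minor-free or locally planar when $k-4$ vertices are deleted. Suppose that $G\in\G_k$ has $\kappa\ge1$ cliques of size $k$. We show that every optimal dual solution is a unique convex combination of the rank-one solutions carried by these cliques, and that the largest dual and primal ranks are $\kappa$ and $n-\kappa$. In particular, the SDP is strictly complementary on every planar graph with a $K_4$. The theorem of \cite{MSW} is the extreme case $\kappa=n-k+1$. Their planar characterization also follows, for the whole class $\G_k$, and without Fowler's theorem or the four-color theorem. Indeed, some graphs in $\G_4$ are not $4$-colorable.

The difficulty lies in the parts of a graph that have no $K_4$. We prove that $\vartheta(\bar G)$ is bounded away from $4$ on $K_4$-free planar graphs. The weak inequality $\vartheta(\bar G)\le4$ follows at once from the description of the cut polytope by Seymour \cite{Seymour} and Barahona and Mahjoub \cite{BM}; see \v{S}\'amal \cite{Samal} for the connection between random cuts and vector colorings. Random cuts cannot do better on a graph with a triangle. Fractional colorings do not suffice either, since the icosahedron has fractional chromatic number $4$. We gain by rescaling the coordinates of a random cut with random factors that are correlated with the cut.

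Our second result supplies graphs whose dual rank is high even though they may have few cliques. If a subgraph $H$ of $G$ has high dual rank, then $G$ has high dual rank if and only if the graph obtained by shrinking each color class of $H$ does. We deduce that high dual rank is equivalent to unique colorability when the minimum degree exceeds $\frac{k-2}{k-1}n$. For color classes of equal size, this includes the graphs of \cite{HSV}. We do not obtain a characterization for arbitrary graphs.

Section \ref{prelim} collects the facts we need. Section \ref{exact} proves the rank formula, and Section \ref{reduce} proves the reduction and its consequences. Section \ref{conc} gives some open questions.

\section{Preliminaries}\label{prelim}

We write $S\bullet X=\sum_{i,j}S_{ij}X_{ij}$, and $\one_K$ for the incidence vector of a set $K$. For positive semidefinite (PSD) matrices, $S\bullet X\ge0$, with equality exactly when $SX=0$. Vectors and matrices indexed by a subset of $V$ are padded with zeros when necessary. For $a\in\R^E$ and a triangle $T$, we let $a(T)$ be the sum of $a$ over the edges of $T$.

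A \emph{completion} of $a\in\R^E$ is a PSD matrix $X$ with unit diagonal and $X_{ij}=a_{ij}$ for all $ij\in E$. For $k\ge2$, a \emph{vector $k$-coloring} is a completion of the constant vector $-1/(k-1)$. We call $G$ \emph{$k$-slack} if it has a positive definite vector $k$-coloring. This is equivalent to $\vartheta(\bar G)<k$: in one direction decrease the edge entries slightly, and in the other take a convex combination with the identity.

If $X$ is a vector $k$-coloring and $S$ is feasible for $(D)$, then
\[
0\le S\bullet X=\tr S-\frac1{k-1}\sum_{i\ne j}S_{ij}\le\tr S-\frac1{k-1}.
\]
Together with weak duality, this gives the following form of complementary slackness.

\begin{fact}\label{cs}
Let $X$ be any vector $k$-coloring of $G$. The feasible solutions of $(D)$ of value $-1/(k-1)$ are exactly the PSD matrices $S$ supported on $G$ with $S\bullet X=0$ and $\tr S=1/(k-1)$. If there is such a matrix, then these are the optimal solutions of $(D)$, and the vector $k$-colorings are the optimal solutions of $(P)$.
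\end{fact}

For a $k$-clique $K$, the matrix $S_K=\one_K\one_K^T/(k(k-1))$ is such a solution. Thus $\one_K$ lies in the kernel of every vector $k$-coloring, and a $k$-slack graph has no $k$-clique.

A graph is a \emph{clique-sum} of $G_1$ and $G_2$ if it is their union and their common vertices form a clique, possibly empty, in both. No edges are deleted. The next fact is standard in the theory of PSD matrices on chordal graphs \cite{AHMR,GJSW}; we include the short proof.

\begin{fact}\label{glue}
Let $W=W_1\cup W_2$ and $Q=W_1\cap W_2$.
\begin{enumerate}
\item[(a)] PSD matrices $X_1,X_2$ on $W_1,W_2$ with a common submatrix $X_Q$ on $Q$ have a common PSD extension $X$ on $W$ with $\rank X=\rank X_1+\rank X_2-\rank X_Q$ and $\ker X=\ker X_1+\ker X_2$.
\item[(b)] A PSD matrix $S$ on $W$ that vanishes on $(W_1\setminus Q)\times(W_2\setminus Q)$ is the sum of a PSD matrix on $W_1$ and a PSD matrix on $W_2$.
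\end{enumerate}
\end{fact}

\begin{proof}
For (a), take Gram vectors for both matrices, identify those indexed by $Q$ by an isometry, and make the remaining directions orthogonal. The two spans then meet exactly in the span of the vectors indexed by $Q$, which gives both formulas. For (b), project the Gram vectors of $S$ onto the span of those indexed by $W_1\setminus Q$, and onto its orthogonal complement.
\end{proof}

We also use three results on excluded minors.

\begin{fact}[\cite{Seymour,BM}]\label{cut}
If $G$ has no $K_5$ minor, then $p\in[0,1]^E$ is a convex combination of incidence vectors of cuts if and only if
$\sum_{e\in F}(1-p_e)+\sum_{e\in C\setminus F}p_e\ge1$
for every cycle $C\subseteq E$ and every $F\subseteq C$ of odd size.
\end{fact}

A \emph{$4$-connected triangulation} is a plane triangulation with at least five vertices and no separating triangle. It contains no $K_4$, and each of its triangles bounds a face. Let $V_8$ be the $8$-cycle together with its four long diagonals. The following is Wagner's theorem, with the planar pieces split along their separating triangles.

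\begin{fact}[\cite{Wagner}]\label{wagner}
Every $K_5$-minor-free graph is a subgraph of a graph built by clique-sums from copies of $K_3$, $K_4$, $V_8$, and $4$-connected triangulations.
\end{fact}

\begin{fact}[\cite{KPR,FT}]\label{kpr}
For every $t$ and every $q>0$ there is an integer $R\ge1$ with the following property. Every $K_t$-minor-free graph $G$ has a random vertex partition in which vertices in the same part are at distance at most $R$ in $G$, and each edge joins different parts with probability at most $q$.
\end{fact}

\section{The Exact Dual Rank}\label{exact}

In this section we determine the optimal dual solutions for the class $\G_k$. Surfaces are compact, connected, and without boundary. We call a graph \emph{locally planar} if it embeds in a surface $\Sigma$ other than the sphere so that every noncontractible cycle has length greater than $\ell(\Sigma)$. The constant $\ell(\Sigma)$ depends only on $\Sigma$ and is fixed in Lemma \ref{surface}.

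\begin{definition}\label{class}
For $k\ge2$, let $\G_k$ be the smallest class of graphs that is closed under subgraphs and clique-sums and contains
\begin{enumerate}
\item[(i)] $K_k$ and every $k$-slack graph;
\item[(ii)] if $k\ge4$, every graph that can be made $K_5$-minor-free or locally planar by deleting at most $k-4$ vertices.
\end{enumerate}
\end{definition}

A $(k-1)$-tree is built by clique-sums from copies of $K_k$, so it belongs to $\G_k$. Our main result is the following.

\begin{restatable}{theorem}{mainthm}\label{main}
Let $G\in\G_k$ have $n$ vertices and exactly $\kappa$ cliques of size $k$. If $\kappa=0$, then $\vartheta(\bar G)<k$. If $\kappa\ge1$, then the following hold.
\begin{enumerate}
\item The incidence vectors of the $k$-cliques $K$ are linearly independent, and the optimal solutions of $(D)$ are exactly the convex combinations of the matrices $S_K$.
\item The largest rank of an optimal solution is $\kappa$ for $(D)$ and $n-\kappa$ for $(P)$.
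\item We have $\kappa\le n-k+1$, with equality if and only if $G$ is a $(k-1)$-tree.
\end{enumerate}
\end{restatable}

Most of the work goes into a statement about graphs with no $K_4$.

\begin{restatable}{theorem}{gapthm}\label{gap}
There is an absolute constant $\gamma>0$ such that, if $G$ has no $K_5$ minor and no $K_4$ subgraph, then every $a\in[-\frac13-\gamma,-\frac13+\gamma]^E$ has a completion. In particular,
\[
\vartheta(\bar G)\le1+\frac3{1+3\gamma}<4.
\]
\end{restatable}

Three lemmas lead to Theorem \ref{gap}. The first records what random cuts alone can do.

\begin{lemma}\label{cuts}
Let $G$ have no $K_5$ minor. If $c\in[-\frac12,0]^E$ and $c(T)\ge-1$ for every triangle $T$, then $c$ has a completion.
\end{lemma}

\begin{proof}
Put $p_e=(1-c_e)/2\in[\frac12,\frac34]$. Every term in the inequality of Fact \ref{cut} is at least $1/4$, so the inequality holds for cycles of length at least four. For a triangle $T$ with $|F|=1$, two of the terms are at least $1/2$. For $|F|=3$, the sum is $(3+c(T))/2\ge1$. Hence there is a random $s\in\{-1,1\}^V$ with $\Pr[s_i\ne s_j]=p_{ij}$ on every edge, and $\Ex[ss^T]$ is a completion of $c$.
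\end{proof}

We need to get past the constraints $c(T)\ge-1$. Let $G$ be a $4$-connected triangulation, and let $M$ be a maximal matching in the subgraph induced by the vertices of odd degree. A \emph{block} is either a single vertex of even degree or the pair of ends of an edge of $M$. The blocks are disjoint. Call a triangle \emph{good} if some block contains exactly one of its vertices.

A triangle that is not good consists of an edge of $M$ and a vertex not covered by $M$. Indeed, its vertices all have odd degree, so by maximality one of them is covered by $M$. The triangle then contains the whole block of that vertex, and its third vertex can lie in no block.

\begin{lemma}\label{random}
There are random vectors $\xi\in[-1,1]^V$ and $z\in[-2,2]^E$, taking finitely many values, such that
\begin{enumerate}
\item[(a)] $(\xi,z)$ and $(-\xi,-z)$ have the same distribution;
\item[(b)] $z(T)=0$ always holds for every triangle $T$;
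\item[(c)] the numbers $g_{ij}=\Ex[(\xi_i+\xi_j)z_{ij}]$, $ij\in E$, lie in $[0,\frac2{15}]$, and $g(T)\ge\frac1{15}$ for every good triangle $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
An even number of edges leave each block $B$, and the embedding orders them cyclically around $B$. Let $z^B\in\R^E$ be alternately $1$ and $-1$ on these edges, and $0$ elsewhere. A triangle that meets $B$ bounds a face, so it contains exactly two edges leaving $B$ and they are consecutive. Thus $z^B(T)=0$ for every triangle $T$.

Call $(B,r)$ a \emph{link} if $r\notin B$ and $r$ has exactly one neighbor $u$ in the block $B$. The \emph{edge of the link} is $ur$. Put $A_{Br}=z^B_{ur}$ for a link, and $A_{Br}=0$ for every other pair of a block and a vertex.

By repeatedly deleting a vertex of degree at most five, orient $G$ so that all outdegrees are at most five. Let $\mathcal L_1$ be the set of links $(B,r)$ whose edge points away from $r$, and let $\mathcal L_2$ be the set of remaining links. Each $r$ occurs in at most five links $(B,r)\in\mathcal L_1$, and each $B$ in at most ten links $(B,r)\in\mathcal L_2$. We generate numbers $\xi_r,\sigma_B\in[-1,1]$ as follows.
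\begin{itemize}
\item With probability $1/3$, let the $\sigma_B$ be independent uniform signs, and put $\xi_r=\frac15\sum_{B:(B,r)\in\mathcal L_1}A_{Br}\sigma_B$.
\item With probability $2/3$, let the $\xi_r$ be independent uniform signs, and put $\sigma_B=\frac1{10}\sum_{r:(B,r)\in\mathcal L_2}A_{Br}\xi_r$.
\end{itemize}
Then $\Ex[\sigma_B\xi_r]=A_{Br}/15$ for every block $B$ and every vertex $r$. Set $z=\sum_B\sigma_Bz^B$. An edge leaves at most two blocks, so $|z_e|\le2$. Properties (a) and (b) hold by construction.

For (c), we have
\[
g_{ij}=\frac1{15}\sum_B(A_{Bi}+A_{Bj})z^B_{ij}.
\]
Only blocks containing exactly one of $i,j$ contribute. If $i\in B$ and $j\notin B$, the summand is $1$ when $(B,j)$ is a link and $0$ otherwise. So $15g_e$ counts the links whose edge is $e$, and there are at most two.

Now let $T=\{u,r,r'\}$ be good, with $T\cap B=\{u\}$. If $B=\{u\}$, then $(B,r)$ is a link. If $B=\{u,u'\}$, then $u'$ is not adjacent to both $r$ and $r'$, because $G$ has no $K_4$. Hence one of $(B,r)$ and $(B,r')$ is a link. In either case the edge of the link belongs to $T$, so $g(T)\ge1/15$.
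\end{proof}

We next use $z$ to perturb the distribution of the cut, and $\xi$ to rescale its coordinates. This gains a fixed amount on every good triangle. A separate term on $M$ handles the other triangles.

\begin{lemma}\label{triangulation}
There is an absolute constant $\eta\in(0,\frac1{30}]$ such that, for every $4$-connected triangulation, every $a\in[-\frac13-\eta,-\frac13+\eta]^E$ has a completion.
\end{lemma}

\begin{proof}
Let $\varepsilon>0$ be a small absolute constant, and put $\beta=\varepsilon/480$ and $\eta=\varepsilon^2$. Take $\xi,z,g$ from Lemma \ref{random}. Their entries are bounded independently of $G$, so all constants in the $O(\cdot)$ terms below are absolute.

Let $m_i\in\{0,1\}$ indicate whether $M$ covers $i$, and let $m_{ij}\in\{0,1\}$ indicate whether $ij\in M$. The Laplacian $L$ of $M$ is PSD, with $L_{ii}=m_i$ and $L_{ij}=-m_{ij}$ for $i\ne j$. Define
\[
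\rho_i=\left(\frac{1-\beta m_i}{1+\varepsilon^2\Ex[\xi_i^2]}\right)^{1/2}=1-\frac{\beta m_i}2+O(\varepsilon^2),
\]
and let $c\in\R^E$ be the solution of
\begin{equation}\label{defc}
a_{ij}=-\beta m_{ij}+\rho_i\rho_j\left(\bigl(1+\varepsilon^2\Ex[\xi_i\xi_j]\bigr)c_{ij}-\frac{\varepsilon}{24}g_{ij}\right).
\end{equation}
Since $a_{ij}=-\frac13+O(\varepsilon^2)$, we obtain
\[
c_{ij}=-\frac13+\frac{\varepsilon}{24}g_{ij}+\beta\left(m_{ij}-\frac{m_i+m_j}6\right)+O(\varepsilon^2).
\]
Summing over the edges of a triangle $T$ gives
\[
c(T)+1=\frac{\varepsilon}{24}g(T)+\beta\left(|M\cap E(T)|-\frac13\sum_{i\in T}m_i\right)+O(\varepsilon^2).
\]
If $T$ is good, the first two terms total at least $\varepsilon/360-\beta=\varepsilon/1440$. If $T$ is not good, the expression in parentheses is $1-\frac23$, and they total at least $\beta/3=\varepsilon/1440$. We can therefore fix $\varepsilon$, independently of $G$ and $a$, so that $\eta\le1/30$, every triangle has $c(T)\ge-1$, and every edge has $|c_e+\frac13|\le\frac1{12}$.

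For each outcome of $z$, the vector $c+z/24$ lies in $[-\frac12,-\frac16]^E$ and has the same triangle sums as $c$. By Lemma \ref{cuts} it has a completion $Y(z)$. Let $\Lambda$ be the random diagonal matrix with entries $\rho_i(1-\varepsilon\xi_i)$, and set
\[
X=\beta L+\Ex[\Lambda Y(z)\Lambda]\succeq0.
\]
All moments of odd degree in $(\xi,z)$ vanish by Lemma \ref{random}(a). Thus $X_{ii}=\beta m_i+\rho_i^2(1+\varepsilon^2\Ex[\xi_i^2])=1$. For an edge $ij$, expanding the product and using \eqref{defc} gives
\[
X_{ij}=-\beta m_{ij}+\rho_i\rho_j\,\Ex\left[(1-\varepsilon\xi_i)(1-\varepsilon\xi_j)\left(c_{ij}+\frac{z_{ij}}{24}\right)\right]=a_{ij}.\qedhere
\]
\end{proof}

\gapthm*

\begin{proof}
Put $\gamma=\eta/10$. Let $G^+\supseteq G$ be given by Fact \ref{wagner}, and extend $a$ by giving each edge of $G^+$ outside $G$ the value $-\frac13+\eta$. By Fact \ref{glue}(a), it is enough to complete $a$ on each piece of $G^+$. Lemma \ref{triangulation} does this for the $4$-connected triangulations.

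For any other piece, let $\Delta$ be the symmetric matrix with entries $a_{ij}+\frac13$ on the edges and $0$ elsewhere. The piece has maximum degree at most three, so $\|\Delta\|\le3\eta$. The graphs $K_3$ and $V_8$ are $3$-colorable. If $Y$ is the reference solution of a $3$-coloring, then $\frac23Y+\frac13I+\Delta$ is a completion.

For a piece $K_4$, we must show that $X=\frac43I-\frac13\one\one^T+\Delta$ is PSD. At least one edge of the piece is not in $G$. Hence the unit vector $u=\one/2$ satisfies $u^T\Delta u\ge\frac12(\eta-5\gamma)=\eta/4$. For $x=tu+y$ with $y\perp u$,
\[
x^TXx\ge\frac\eta4t^2-6\eta|t|\,\|y\|+\left(\frac43-3\eta\right)\|y\|^2.
\]
This is nonnegative because $36\eta^2\le\eta(\frac43-3\eta)$ when $\eta\le1/30$.

The bound on $\vartheta(\bar G)$ comes from the constant vector $a=-\frac13-\gamma$.
\end{proof}

Since $\gamma$ does not depend on the graph, we can pass to other surfaces.

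\begin{lemma}\label{surface}
For each surface $\Sigma$ there is $\ell(\Sigma)\ge3$ with the following property. If a $K_4$-free graph $G$ embeds in $\Sigma$ with every noncontractible cycle longer than $\ell(\Sigma)$, then $G$ is $4$-slack.
\end{lemma}

\begin{proof}
Choose $t$ so that $K_t$ does not embed in $\Sigma$, and choose $q\in(0,1)$ with $(\frac13+\frac\gamma2)/(1-q)\le\frac13+\gamma$. Take $R$ from Fact \ref{kpr} and put $\ell(\Sigma)=2R+1$.

Every ball of radius $R$ in $G$ induces a planar graph. Indeed, the fundamental cycles of a breadth-first search tree of the ball have length at most $2R+1$, so they are contractible. The ball therefore lifts to the universal cover of $\Sigma$, which is a plane or a sphere.

Take the random partition of Fact \ref{kpr}, and let $q_e\le q$ be the probability that $e$ joins different parts. Put $a_e=-(\frac13+\frac\gamma2)/(1-q_e)$. Each part induces a $K_4$-free planar graph, so Theorem \ref{gap} completes $a$ on each part. Form the block diagonal matrix of these completions. Its expectation is a completion of the constant vector $-\frac13-\frac\gamma2$, and so $\vartheta(\bar G)<4$.
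\end{proof}

Let $\B_k$ be the class of graphs built by clique-sums from copies of $K_k$ and $k$-slack graphs. The preceding results show that the graphs in Definition \ref{class}(ii) can be assembled from these pieces.

\begin{lemma}\label{structure}
Every graph in $\G_k$ is a spanning subgraph of a graph in $\B_k$.
\end{lemma}

\begin{proof}
Proper induced subgraphs of $K_k$ and induced subgraphs of $k$-slack graphs are $k$-slack, so $\B_k$ is closed under induced subgraphs. The class $\B_k'$ of spanning subgraphs of members of $\B_k$ is therefore closed under subgraphs and clique-sums. We must show that it contains the graphs in Definition \ref{class}(ii).

First let $k=4$. By Theorem \ref{gap}, each piece in Fact \ref{wagner} other than $K_4$ is $4$-slack. So $\B_4'$ contains all $K_5$-minor-free graphs.

For a locally planar $G$ on $\Sigma$, we use induction on $n$. Every triangle is contractible and so bounds a disc. If such a disc has a vertex in its interior, then $G$ is a clique-sum of the planar graph in the disc and a smaller locally planar graph, and we are done. Otherwise every triangle bounds a face that is a disc. The four faces bounded by the triangles of a $K_4$ would then form a sphere inside $\Sigma$, which is impossible. So $G$ is $K_4$-free, and it is $4$-slack by Lemma \ref{surface}.

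For larger $k$, it suffices to show that adding a vertex adjacent to all others takes $\B_k$ into $\B_{k+1}$. This operation commutes with clique-sums and takes $K_k$ to $K_{k+1}$. Suppose that linearly independent vectors $x_i$ give a vector $k$-coloring, and let $e$ be a unit vector orthogonal to all of them. Then $e$ and the vectors $-e/k+\sqrt{1-k^{-2}}\,x_i$ are linearly independent and give a vector $(k+1)$-coloring of the larger graph. Thus $k$-slack graphs become $(k+1)$-slack.
\end{proof}

We are now ready to prove the main theorem.

\mainthm*

\begin{proof}
Let $G$ be a spanning subgraph of $G^+\in\B_k$, and fix a construction of $G^+$ by clique-sums. Each clique of $G^+$ lies in one piece, so it has at most $k$ vertices. Put $a_e=-1/(k-1)$ on the edges of $G$, and $a_e=-1/(k-1)+\tau$ on the other edges of $G^+$. For a clique $Q$ of $G^+$, let $X_Q$ have unit diagonal and off-diagonal entries given by $a$.

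We choose $\tau\in(0,1)$ so small that $a$ has a positive definite completion on every $k$-slack piece, and $X_Q$ is positive definite unless $Q$ is a $k$-clique of $G$. For the $k$-slack pieces and for $|Q|<k$, this is possible by continuity. For $|Q|=k$, the matrix $X_Q$ at $\tau=0$ is PSD with kernel spanned by $\one_Q$. If some edge of $Q$ is not in $G$, then $\one_Q^TX_Q\one_Q$ has positive derivative in $\tau$, so the zero eigenvalue becomes positive.

For $W\subseteq V$, let $\mathcal K(W)$ be the set of $k$-cliques of $G$ inside $W$. We claim that on each graph $F$ in the construction, with vertex set $W$, the vector $a$ has a completion $X$ with three properties:
\begin{enumerate}
\item[(A)] The vectors $\one_K$, $K\in\mathcal K(W)$, form a basis of $\ker X$.
\item[(B)] Every PSD matrix $S$ supported on $F$ with $S\bullet X=0$ is a nonnegative combination of the $S_K$, $K\in\mathcal K(W)$.
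\item[(C)] If $\mathcal K(W)\ne\emptyset$ and $\rank X=k-1$, then $G[W]$ is a $(k-1)$-tree.
\end{enumerate}
For a single piece, either $X$ is positive definite, or $W$ is a $k$-clique of $G$ and $\one_W$ spans $\ker X$. All three properties are then immediate.

Now let $F$ be a clique-sum of $F_1$ and $F_2$, with vertex sets $W_1,W_2$ meeting in $Q$. We may assume that neither $W_1$ nor $W_2$ equals $Q$. Combine the completions $X_1,X_2$ into $X$ by Fact \ref{glue}(a). The vectors $\one_K$ span $\ker X$, and the rank formula gives
\[
\dim\ker X=|\mathcal K(W_1)|+|\mathcal K(W_2)|-|\mathcal K(Q)|=|\mathcal K(W)|.
\]
This proves (A). For (B), write $S=S_1+S_2$ by Fact \ref{glue}(b). On $W_l\times W_l$ the matrix $S_l$ agrees with $S$ outside $Q\times Q$, so it is supported on $F_l$. The nonnegative numbers $S_1\bullet X_1$ and $S_2\bullet X_2$ sum to zero. Hence both vanish, and induction applies.

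For (C), we may assume $\mathcal K(W_1)\ne\emptyset$. Then $\rank X_1\ge k-1$, so the rank formula forces $\rank X_1=k-1$ and $\rank X_2=\rank X_Q<|W_2|$. By (A) we get $\mathcal K(W_2)\ne\emptyset$. Hence $\rank X_2=k-1$ and $|Q|\ge k-1$. By induction, $G[W_1]$ and $G[W_2]$ are $(k-1)$-trees.

The Gram vectors of $X_1$ sum to zero on each $k$-clique of $G[W_1]$. Following the construction of this $(k-1)$-tree, we see that $X_1$ is its reference solution. No entry of $X_1$ equals $-1/(k-1)+\tau$, so $Q$ is a clique of $G$ itself. Finally, in a $(k-1)$-tree every $(k-1)$-clique lies in a $k$-clique, and the construction can be started from any $k$-clique. So a clique-sum of two $(k-1)$-trees along $k-1$ or $k$ vertices is a $(k-1)$-tree. This proves (C) and the claim.

Taking $F=G^+$, we obtain a vector $k$-coloring $X$ of $G$ of rank $n-\kappa$. If $\kappa=0$, then $G$ is $k$-slack. If $\kappa\ge1$, then Fact \ref{cs}, (A), and (B) give statement 1. The rank of a convex combination of the $S_K$ is the number of its positive coefficients, and every vector $k$-coloring has all the $\one_K$ in its kernel. This gives statement 2. Statement 3 follows from $\rank X\ge k-1$, from (C), and from the fact that a $(k-1)$-tree has $n-k+1$ cliques of size $k$.
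\end{proof}

\begin{corollary}
Let $G$ be a $K_5$-minor-free or locally planar graph that contains a $K_4$. The largest rank of an optimal solution of $(D)$ is the number of copies of $K_4$ in $G$. This rank is $n-3$ if and only if $G$ is a $3$-tree.
\end{corollary}

No colorability assumption is needed here. For example, Fisk \cite{Fisk} gave triangulations of the torus that have no short noncontractible cycles and are not $4$-colorable. Inserting a vertex of degree three into a face of one produces a graph to which the corollary applies.

\section{A Reduction for High Dual Rank}\label{reduce}

Outside $\G_k$, the dual rank can be much larger than the number of $k$-cliques. In this section we give a general way to construct such dual solutions. Let $\chi(G)=k\ge2$, and fix a $k$-coloring with classes $V_1,\dots,V_k$. For a subgraph $H$ with $\chi(H)=k$, let $H_s=V(H)\cap V_s$. We form $G/H$ by identifying each $H_s$ to a single vertex $h_s$ and merging parallel edges. It inherits the coloring, and $\chi(G/H)=k$.

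\begin{restatable}{theorem}{reducethm}\label{contract}
Suppose that $H$ has high dual rank. Then $G$ has high dual rank if and only if $G/H$ does.
\end{restatable}

Let $U(G)$ be the space of vectors that are constant on each color class and whose $k$ values sum to zero. This is the column space of the reference solution. A \emph{stress} is a matrix $S$ supported on $G$ that annihilates $U(G)$. Equivalently,
\begin{equation}\label{stress}
\sum_{j\in V_t}S_{ij}=S_{ii}\qquad\text{for every color $t$ and every }i\notin V_t.
\end{equation}
A \emph{certificate} is a PSD stress whose kernel is exactly $U(G)$. By Fact \ref{cs}, a graph has high dual rank if and only if it has a certificate.

\begin{lemma}\label{kempe}
If $G$ has high dual rank, then every two color classes induce a connected subgraph. Moreover, the reference solution is the only optimal solution of $(P)$, and $G$ is uniquely $k$-colorable.
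\end{lemma}

\begin{proof}
Let $S$ be a certificate, and let $C$ be a component of $G[V_s\cup V_t]$. Exchanging $s$ and $t$ on $C$ gives a coloring with classes $V_1',\dots,V_k'$. By Fact \ref{cs}, $S$ annihilates its reference solution, and hence $\one_{V_s'}-\one_{V_t'}$. Subtracting this vector from $\one_{V_s}-\one_{V_t}$ shows that $\one_{C\cap V_s}-\one_{C\cap V_t}\in U(G)$. This forces $C=V_s\cup V_t$.

The columns of any optimal $X$ lie in $\ker S=U(G)$, so its Gram vectors are constant on color classes. Every two classes are joined by an edge, so $X$ is the reference solution. In particular, all $k$-colorings give the same partition.
\end{proof}

The proof of the theorem ends by adding a large multiple of a PSD stress to a stress that may be indefinite. This device comes from rigidity theory; see Ratmanski \cite{Ratmanski}, and see Alfakih, Taheri, and Ye \cite{ATY} for a related construction in general position. Our vectors are far from general position, and we use Lemma \ref{kempe} to solve the required linear equations.

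\reducethm*

\begin{proof}
Let $\Pi:\R^{V(G/H)}\to\R^V$ copy the coordinate at $h_s$ to every vertex of $H_s$ and keep the other coordinates. It is injective and maps $U(G/H)$ onto $U(G)$. So if $S$ is a certificate for $G$, then $\Pi^TS\Pi$ is a certificate for $G/H$.

Conversely, let $S'$ be a certificate for $G/H$. We first construct a stress $S^0$ of $G$ with $\Pi^TS^0\Pi=S'$. Entries that we do not specify are zero. Put $S^0_{ii}=S'_{ii}$ for $i\notin V(H)$, and $S^0_{ii}=S'_{h_sh_s}/|H_s|$ for $i\in H_s$. For each edge of $G/H$ with an end outside $\{h_1,\dots,h_k\}$, copy its entry of $S'$ to one edge of $G$ that maps to it. Equation \eqref{stress} now holds for all $i\notin V(H)$.

For $i\in V(H)$, let $f_i(t)=\sum_{j\in V_t\setminus H_t}S^0_{ij}$. For each pair $s\ne t$, we need entries on the edges of $H$ between $H_s$ and $H_t$ that sum to $S^0_{ii}-f_i(t)$ at each $i\in H_s$, and to $S^0_{jj}-f_j(s)$ at each $j\in H_t$. Applying \eqref{stress} to $S'$ at $h_s$ and $h_t$ gives
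\[
\sum_{i\in H_s}\bigl(S^0_{ii}-f_i(t)\bigr)=S'_{h_sh_t}=\sum_{j\in H_t}\bigl(S^0_{jj}-f_j(s)\bigr).
\]
The bipartite graph $H[H_s\cup H_t]$ is connected by Lemma \ref{kempe}. Choose entries on a spanning tree by removing one leaf at a time and meeting the requirement at that leaf. The displayed equality shows that the requirement at the last vertex is also met. The resulting $S^0$ is a stress with $\Pi^TS^0\Pi=S'$.

Let $S^H$ be a certificate for $H$, padded with zeros. It is a PSD stress of $G$, and its kernel lies in the range of $\Pi$. If $x\in\ker S^H$ is a unit vector orthogonal to $U(G)$, then $x=\Pi y$ with $y\notin U(G/H)$. Hence $x^TS^0x=y^TS'y>0$. It follows that on the compact set of unit vectors $x\perp U(G)$ with $x^TS^0x\le0$, the form $x^TS^Hx$ is bounded below by a positive constant. For large $\lambda$, the stress $S^0+\lambda S^H$ is therefore positive definite on $U(G)^\perp$, and so is a certificate.
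\end{proof}

A \emph{forced pair} is a pair of nonadjacent vertices that are both joined to all of some $(k-1)$-clique. Coloring a graph by repeatedly identifying such pairs goes back to Tucker \cite{Tucker}.

\begin{corollary}\label{sequential}
If $\chi(G)=k$ and $G$ can be reduced to $K_k$ by repeatedly identifying forced pairs, then $G$ has high dual rank.
\end{corollary}

\begin{proof}
A forced pair and its clique form a graph $H$ with $k+1$ vertices and two $k$-cliques $K,K'$. The matrix $(S_K+S_{K'})/2$ has rank two, so $H$ has high dual rank. So does $K_k$. Apply Theorem \ref{contract} at each identification.
\end{proof}

The corollary covers every graph grown from $K_k$ by adding vertices whose earlier neighbors use exactly $k-1$ colors, whether or not those neighbors form a clique. For example, let $k\ge3$, and take $v_1,\dots,v_{2k}$ with $v_i$ adjacent to $v_j$ when $0<|i-j|<k$. Add any number of vertices with neighborhood $\{v_1,v_{k+2},\dots,v_{2k-1}\}$. This graph has only $k+1$ cliques of size $k$, yet it has an optimal dual solution of rank $n-k+1$.

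We finish with a class in which unique colorability is also sufficient. The degree bound is the one in Bollob\'as's criterion for unique colorability \cite{Bollobas}.

\begin{theorem}\label{dense}
Let $G$ have $\chi(G)=k$ and minimum degree greater than $\frac{k-2}{k-1}n$. Then $G$ has high dual rank if and only if it is uniquely $k$-colorable.
\end{theorem}

\begin{proof}
Necessity is Lemma \ref{kempe}. For sufficiency, consider uniquely $k$-colorable graphs with positive vertex weights $w$ such that
\begin{equation}\label{weight}
w(V\setminus N(v))<\frac{w(V)}{k-1}\qquad\text{for every }v\in V,
\end{equation}
where $N(v)$ is the set of neighbors of $v$. Our graph satisfies this with unit weights. Identifying a forced pair and adding its two weights preserves both unique colorability and \eqref{weight}. By Corollary \ref{sequential}, it is enough to show that such a graph with no forced pair is $K_k$.

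We use induction on $k$. For $k=2$, the graph is connected and bipartite and has no path on three vertices, so it is $K_2$. Let $k\ge3$, and scale so that $w(V)=1$. By \eqref{weight}, any $k-1$ or fewer vertices have a common neighbor, so every vertex lies in a $k$-clique. Since there is no forced pair and no $K_{k+1}$, each $(k-1)$-clique has exactly one common neighbor.

Let $x$ be a vertex of largest weight, and suppose that a $k$-clique $K$ omits $x$. Then $x$ has two nonneighbors in $K$. Let $u$ be a third vertex of $K$. The $k-1$ sets $V\setminus N(v)$, for $v\in K\setminus\{u\}$, cover $V\setminus\{u\}$ and cover $x$ at least twice. Summing \eqref{weight} over them gives
\[
1>1-w(u)+w(x)\ge1,
\]
a contradiction. So $x$ lies in every $k$-clique and is adjacent to all other vertices.

Now $G-x$ is uniquely $(k-1)$-colorable and has no forced pair for $k-1$ colors. By \eqref{weight} we have $w(x)<1/(k-1)$, and so $(1-w(x))/(k-2)>1/(k-1)$. Thus $G-x$ satisfies \eqref{weight} with $k-1$ in place of $k$. By induction $G-x=K_{k-1}$, and $G=K_k$.
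\end{proof}

\section{Further Remarks and Open Questions}\label{conc}

Our constant $\gamma$ is very small, and we have not tried to optimize it. The square antiprism is planar and $K_4$-free and has strict vector chromatic number $2+\sqrt2$. What is the supremum over all $K_4$-free planar graphs?

For $k=4$, Theorem \ref{main} covers every graph with no $K_{k+1}$ minor. We do not know whether its conclusion holds for all such graphs when $k\ge5$, or for all graphs with Colin de Verdi\`ere invariant at most $k-1$. Recent preprints \cite{OpenAI} give counterexamples to the coloring conjectures of Hadwiger and Colin de Verdi\`ere, even for fractional colorings. A proof for all $k$ would therefore have to construct primal solutions by other means, as we did in Lemma \ref{triangulation}.

Finally, the general characterization asked for in \cite{MSW} remains open. By Theorem \ref{contract}, a graph has high dual rank exactly when it can be reduced to $K_k$ by repeatedly collapsing subgraphs that are minimal among the graphs of high dual rank other than $K_k$. The smallest of these is $K_{k+1}$ with one edge removed, and by Theorem \ref{main} it is the only one in $\G_k$. It would be interesting to describe the others.

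\end{document}
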